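\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\round}{\operatorname{round}}

\title{On Learning to Stock Indivisible Goods\\ with Censored Sales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by retail problems in which goods come in whole units, share a limited space, and stay on the shelf until sold, we study online inventory control with integer stock levels and censored sales. For divisible goods under non-stationary demand, the optimal regret over $T$ rounds is known to be of order $\sqrt{T/\mu}$, where $\mu$ is a lower bound on the probability of positive demand. We show that this rate is unattainable with whole units. For $K\ge 3$ products and horizons above a polynomial in the problem parameters, the minimax regret is $(K/\mu)^{1/3}T^{2/3}$ up to logarithmic factors. The lower bound holds although ordering is free and immediate. The matching upper bound depends on the storage capacity only through a logarithm.
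\end{abstract}

\section{Introduction}

A basic problem in retail is to divide a limited space among products whose demand is unknown and changes over time. The manager sees sales, but not the customers who found an empty shelf. Unsold goods carry over, so stock can be raised at once but can be lowered only by waiting for buyers. Vending machines, car lots and spare-part depots all work in this way.

Online convex optimization handles this problem well when goods are divisible. \citet{shi16} obtain $O(\sqrt T)$ regret for products that share a warehouse and have i.i.d.\ demand. \citet{hihat23} remove the i.i.d.\ assumption, asking only that demand be positive with conditional probability at least $\mu$. \citet{pineci26} show that the optimal rate in that model is $\sqrt{T/\mu}$, up to logarithmic factors. The last two results need a convex set of stock levels, which excludes whole units. To our knowledge, the rate for whole units has remained open.

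One might expect $\sqrt T$ again, since \citet{lugosi17} obtain this rate for whole units, censored sales and arbitrary demand when leftovers perish at the end of each round. Their method draws a fresh random stock level in every round. With carry-over this is not possible: a slot can be given to another product only after its occupant has sold, and a sale may be a sign that the occupant should have been kept.

\medskip\noindent{\bf Our contribution.}
We determine the minimax regret for $K\ge3$ products sharing $V$ slots. First, every algorithm has regret $\tilde\Omega((K/\mu)^{1/3}T^{2/3})$ on some demand process that satisfies the assumption of \citet{hihat23}. Second, we give an algorithm with regret $\tilde O((K/\mu)^{1/3}T^{2/3})$ whenever $T$ exceeds a polynomial in $K$, $V$ and $1/\mu$. The degree of this polynomial is large. The regret of a single round can be of order $V$, and yet $V$ enters the bound only through a logarithm. The reason is that the $T^{2/3}$ cost arises only while very few slots are in doubt. When many are, their occupants can be compared side by side.

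\medskip\noindent{\bf Related work.}
Gradient methods for censored inventory problems go back to \citet{huh09}, whose treatment of discrete demand requires an extra signal indicating lost sales. \citet{besbes13} dispense with this signal for one perishable product with i.i.d.\ demand. Without carry-over and holding costs, our problem is the fixed-volume case of the dark pool problem \citep{ganchev09,agarwal10}. Our lower bound uses the multi-scale random walk that \citet{dekel14} introduced for bandits with switching costs. Our model charges nothing for switching, and a learner with $V\ge2$ can watch several products at once, so the main work is to make the demand itself impose a cost on both. Section~\ref{s:many} compares the bounds, and Appendix~\ref{a:related} gives the origins of our other tools.

\section{Setting and Main Notation}

There are $K$ products and $V\ge1$ slots. The feasible stock vectors form the set $\Y=\{y\in\mathbb Z_{\ge0}^K:\sum_i y_i\le V\}$. Round $t$ begins with carried stock $x_t$, where $x_1=0$. The learner orders up to a level $y_t\in\Y$ with $y_t\ge x_t$. A demand vector $d_t\in\mathbb Z_{\ge0}^K$ then arrives, the learner observes only the {\em sales} $\min(y_t,d_t)$, and $x_{t+1}=(y_t-d_t)_+$. Operations on vectors are componentwise. The loss of a stock vector $y$ is
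\[
\ell_t(y)=\sum_{i=1}^K\Bigl(h_i\,(y_i-d_{t,i})_++p_i\,(d_{t,i}-y_i)_+\Bigr),
\]
with known holding costs $h_i\in[0,1]$ and lost-sale penalties $p_i\in[0,1]$. Ordering up to the same level in every round is always feasible, and we compete with the best such policy:
\[
R_T=\E\Bigl[\sum_{t=1}^T\ell_t(y_t)-\min_{y^*\in\Y}\sum_{t=1}^T\ell_t(y^*)\Bigr].
\]

\subsection{Demand model}

Demand is an arbitrary random process that does not depend on the learner's actions or random bits. It need not be stationary, nor independent across rounds or products. If demand could stop forever, one order could block a slot forever. We therefore assume that, for a known $\mu>0$,
\begin{equation}\label{e:weak}
\PP(d_{t,i}\ge1\mid d_1,\ldots,d_{t-1})\ge\mu\qquad\text{for all $t$ and $i$.}
\end{equation}
For integer demand, the condition of \citet{hihat23} (with threshold $1$) is the stronger requirement
\begin{equation}\label{e:strong}
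\PP(d_{t,i}\ge1\text{ for all }i\mid d_1,\ldots,d_{t-1})\ge\mu\qquad\text{for all $t$.}
\end{equation}
We prove the lower bound under \eqref{e:strong} and the upper bound under \eqref{e:weak}.

Call a demand sequence {\em $L$-regular} if each product has positive demand at least once in any $L$ consecutive rounds. Under \eqref{e:weak} with $L=\lceil 2\ln(KT)/\mu\rceil$, regularity fails with probability at most $KT(1-\mu)^L\le1/T$.

\subsection{Marginal costs}

A {\em unit} is a pair $(i,u)\in[K]\times[V]$, standing for the $u$-th copy of product $i$. Its marginal cost is
\[
g_t(i,u)=\begin{cases}-p_i&\text{if }u\le d_{t,i},\\ h_i&\text{otherwise,}\end{cases}
\]
and we set $g_t(i,0)=-1$. Let $\chi(y)\in\{0,1\}^{K\times V}$ indicate the units with $u\le y_i$. Then
\begin{equation}\label{e:linear}
\ell_t(y)-\ell_t(y')=\ip{g_t,\chi(y)-\chi(y')}\le\|y-y'\|_1\le2V .
\end{equation}
Two facts are used throughout: $g_t(i,u)$ is non-decreasing in $u$, and the sales reveal $g_t(i,u)$ for every $u\le y_{t,i}$. All proofs are in the appendix.

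\section{One Contested Slot}\label{s:one}

In the hard instance only one slot is in doubt. Take $h_i=0$ and $p_i=1$, so that the goal is to maximize sales. If $V\ge2$, one product is a {\em staple} with demand $V-1$ in every round, and the other $k=K-1$ products are {\em candidates}. If $V=1$, all $k=K$ products are candidates. The candidates are numbered $1,\ldots,k$.

Time is divided into {\em epochs}. Round $1$ starts the first epoch, and each later round starts a new one independently with probability $\nu=2\mu$. The demand of candidate $j$ equals a bit $Z_{e,j}$ throughout epoch $e$. Each epoch is independently a {\em rush} or {\em ordinary}, with equal probability. In a rush all bits are $1$, which gives \eqref{e:strong}. In ordinary epochs the bits are independent given a hidden process $W$, and
\[
\PP(Z_{e,j}=1\mid W)=\clip\bigl(\tfrac12+W_e+\alpha\ind\{j=i^*\}\bigr).
\]
Here $\clip$ projects onto $[\frac14,\frac34]$, $i^*$ is the best candidate, and $\alpha$ is its advantage. The process $W$ is the walk of \citet{dekel14}: $W_0=0$ and $W_e=W_{\pi(e)}+\zeta_e$, where $\pi(e)$ is $e$ with its lowest nonzero binary digit cleared and the $\zeta_e$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. We take
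\[
\lambda=\lfloor\log_2T\rfloor+1,\qquad \sigma^2=\frac{2^{-16}}{\lambda},\qquad \alpha=2^{-8}\Bigl(\frac{k}{\nu T\lambda^2}\Bigr)^{1/3}.
\]

Let $A_t$ be the set of candidates in stock in round $t$. Let $O_t$ be the set of candidates that have been in stock during the current epoch, up to and including round $t$. The next lemma is where carry-over and indivisibility enter.

\begin{lemma}\label{l:sales}
In a round $t$ of epoch $e$, the learner sells at most $V-\sum_{j\in O_t}(1-Z_{e,j})-\ind\{A_t=\emptyset\}$ units.
\end{lemma}

Thus each extra candidate tried in an ordinary epoch has a constant chance of blocking a slot for about $1/\nu$ rounds. Changing candidates would be free at the start of an epoch, or during a rush. But the learner cannot foresee the former, and cannot recognize the latter by watching one candidate.

\begin{theorem}\label{t:lower}
There are absolute constants $c,C>0$ with the following property. Let $K\ge3$ and $V\ge1$, or let $K=2$ and $V=1$. Let $\mu\le1/4$, $\mu T\ge C(K+\ln T)$, and $h_i=0$, $p_i=1$ for all $i$. For every algorithm there is a demand process satisfying \eqref{e:strong} on which
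\[
R_T\ge c\,\Bigl(\frac K\mu\Bigr)^{1/3}\Bigl(\frac{T}{\ln T}\Bigr)^{2/3}.
\]
\end{theorem}

\section{Many Contested Slots}\label{s:many}

We now show that having more slots in doubt does not increase the rate. From here on, empty space is treated as one more product, with zero costs and demand $V$ in every round. We keep writing $K\ge2$ for the number of products, and every $y\in\Y$ now satisfies $\sum_iy_i=V$.

To {\em steer} toward a target $N\in\Y$ means to choose any $y_t\in\Y$ with $x_t\le y_t\le\max(x_t,N)$. On an $L$-regular sequence, the stock equals the target after $VL$ rounds of steering (Lemma~\ref{l:steer}). Targets are drawn by systematic sampling \citep{madow49}. For $m\in[0,V]^K$ with sum $V$, and $U$ uniform on $[0,1)$, let
\[
\round(m)_i=\lfloor U+m_1+\cdots+m_i\rfloor-\lfloor U+m_1+\cdots+m_{i-1}\rfloor .
\]
This vector lies in $\Y$, its mean is $m$, and its $i$-th entry is $\lfloor m_i\rfloor$ or $\lceil m_i\rceil$.

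The algorithm keeps a weight for each unit, in the set $\Q=\{q\in(0,1)^{K\times V}:\sum_{i,u}q(i,u)=V\}$. For $q\in\Q$, put $r=\min(q,1-q)$ and
\[
m_i=\sum_uq(i,u),\qquad n_i=\lfloor m_i\rfloor,\qquad \phi_i=m_i-n_i,
\]
\[
b_i=\sum_{u\le n_i}\bigl(1-q(i,u)\bigr),\qquad a_i=\sum_{u>n_i}q(i,u)=b_i+\phi_i .
\]
Note that $n_i<V$ and $a_i>0$. Given a small $\delta$, call a unit $(j,w)$ {\em contested} if
\[
\sum_{u\ge w}q(j,u)\ge\delta\qquad\text{and}\qquad\sum_{u\le w}\bigl(1-q(j,u)\bigr)\ge\delta .
\]
Call $q$ {\em settled} if $\sum_{i,u}r(i,u)\le6$, $\sum_i\phi_i(1-\phi_i)\le4$, and $b_i\le\delta$ for all $i$. A settled $q$ has only a constant number of slots in doubt. Otherwise, some contested unit can serve as a common reference for the others.

\begin{lemma}\label{l:anchor}
Let $\delta\le\min(1/K,1/4)$, and suppose $q$ is not settled. Then one can construct a contested unit $(j,w)$, called the anchor, a random target $N=n+I\in\Y$ with $I\in\{0,1\}^K$ and $\E I=\phi$, and an event $F$ on which $N_j\ge w$, such that
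\[
\PP(F)\ge\delta,\qquad\text{and}\qquad \PP(F,\,I_i=1)\ge\delta\phi_i/2\quad\text{whenever }\phi_i\ge2\delta .
\]
\end{lemma}

The learner does not see units far above its stock, so it extrapolates. For $s,s^+\in\mathbb R^K$, define
\[
z[s,s^+](i,u)=\begin{cases}s_i&\text{if }u\le n_i,\\ (b_is_i+s_i^+)/a_i&\text{if }u>n_i.\end{cases}
\]
Here $s_i$ will estimate the marginal cost of unit $(i,n_i)$, and $s_i^+$ will estimate $\phi_i$ times that of unit $(i,n_i+1)$.

The weights follow the regularized leader. Let $H(q)$ be the sum of the binary entropies, in nats, of the entries of $q$. The regularizer is
\[
\Psi(q)=\frac\Lambda\eta\,e^{-H(q)/\Lambda}+\frac1\beta\sum_{i,u}\ln\frac1{q(i,u)\,(1-q(i,u))}.
\]
The first term has the curvature of negative entropy near settled points, but its range is only $\Lambda/\eta$. The second is a weak barrier. The parameters are
\begin{gather*}
\Lambda=1+9\ln(KV),\qquad M=KVL\ln(KT),\qquad \varepsilon=(KL\Lambda/T)^{1/3},\qquad\delta=M^{-3},\\
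\eta=\frac{\Lambda}{\varepsilon T},\quad \beta=\frac{KV\ln(KT)}{\varepsilon T},\quad B=\Bigl\lceil \frac L\varepsilon\Bigr\rceil,\quad S=\Bigl\lceil V\sqrt{L/\varepsilon}\Bigr\rceil,\quad \gamma=\frac{1280\,\beta K^2V^3S^2}{\delta^4}.
\end{gather*}

Algorithm~\ref{alg} also calls the semi-bandit algorithm OSMD of \citet{audibert14}. For any action set in $\{0,1\}^D$ whose members have exactly $V$ ones, and any fixed sequence of at most $S$ loss vectors in $[0,1]^D$, OSMD has expected regret at most $2\sqrt{2VDS}$. It observes only the coordinates that it selects.

\begin{algorithm}[t]
{\bf Input:} $K$, $V$, $L$, $T$.\qquad {\bf Init:} $\widehat G=0\in\mathbb R^{K\times V}$.\\
{\bf For each batch}, until round $T$ is reached:
\begin{enumerate}
\item Compute $q=\arg\min_{q\in\Q}\ \ip{\widehat G,q}+\Psi(q)$.
\item If $q$ is settled, play a {\em short} batch of $B$ rounds:
\begin{itemize}
\item Draw $N=\round(m)=n+I$ and steer toward it.
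\item Let $\widetilde G(i,u)=\sum_tg_t(i,\min(u,y_{t,i}))$, summed over the batch.
\item Set $z=z[s,s^+]$ with $s_i=\widetilde G(i,n_i)$ and $s_i^+=I_i\,\widetilde G(i,n_i+1)$.
\end{itemize}
\item Otherwise, play a {\em long} batch of $S^2$ rounds, of one of two kinds.
\begin{itemize}
\item {\em Anchored}, with probability $1-\gamma$. Take $(j,w)$, $N$ and $F$ from Lemma~\ref{l:anchor}, and steer toward $N$. Let $G$ be the sum of $g_t$ over all but the first $VL$ rounds, and let $\xi=G(j,w)$. Set $z=z[s,s^+]$ with
\[
s_i=\frac{(G(i,n_i)-\xi)\ind_F}{\PP(F)},\qquad
s_i^+=\begin{cases}\dfrac{\phi_i\,(G(i,n_i+1)-\xi)\,I_i\ind_F}{\PP(F,\,I_i=1)}&\text{if }\phi_i\ge2\delta,\\[3mm]
I_i\,G(i,n_i+1)-\dfrac{\phi_i\,\xi\,\ind_F}{\PP(F)}&\text{otherwise.}\end{cases}
\]
\item {\em Chasing}, with probability $\gamma$. Split the batch into $S$ blocks of $S$ rounds. The {\em total} of a block is the sum of $g_t$ over all but its first $VL$ rounds. Pick a block and a product $i$ uniformly at random. In that block, steer toward $V$ units of product $i$. Let $z(i,\cdot)$ be $KS$ times row $i$ of its total, and let the other rows of $z$ be zero. In each other block, steer toward a target chosen by a fresh run of OSMD on $\chi(\Y)$, which is fed the block totals mapped affinely from $[-S,S]$ to $[0,1]$.
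\end{itemize}
\item Update $\widehat G\leftarrow\widehat G+z$.
\end{enumerate}
\caption{The stocking algorithm. On an $L$-regular sequence, every marginal cost that enters with a nonzero coefficient is observed. On other sequences, missing values are replaced by zero.}\label{alg}
\end{algorithm}

The three kinds of batch have separate roles. When $q$ is settled, a new target moves only a few units, so batches can be short. Otherwise batches must be long, which inflates the variance of the estimates. Subtracting the anchor's cost removes the part of this variance that is common to all contested units. What remains is large only if some stock vector does much better than $q$ over that very batch. In that case a learner started afresh inside the batch also does much better than $q$. The chasing batches collect this gain, and $\gamma$ is chosen so that it cancels the remaining variance.

\begin{theorem}\label{t:upper}
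There is an absolute constant $C$ such that, if $T\ge M^{245}$, the expected regret of Algorithm~\ref{alg} on every $L$-regular demand sequence is at most $C\,(KL\Lambda)^{1/3}\,T^{2/3}$. Consequently, for every $T\ge2$ and all costs $h_i,p_i\in[0,1]$, there is an algorithm that under \eqref{e:weak} achieves
\[
R_T=O\Bigl(\Bigl(\frac{K\ln(KV)\ln(KT)}{\mu}\Bigr)^{1/3}T^{2/3}\Bigr)+\operatorname{poly}\bigl(K,V,1/\mu,\ln T\bigr).
\]
\end{theorem}

\begin{remark}
Censoring is needed for the exponent $2/3$. Suppose $d_t$ is observed, and regard $K,V,L$ as constants. Run projected gradient descent on the closure of $\Q$ with losses $g_t$ and step $T^{-1/2}$, and steer toward $N_t=\round(m_t)$ using the same $U$ in all rounds. Monotonicity of $g_t(i,\cdot)$ gives $\E\ip{g_t,\chi(N_t)}\le\ip{g_t,q_t}$. The target changes $O(\sqrt T)$ times in expectation, and each change costs at most $2V^2L$. The regret is therefore $O(\sqrt T)$.
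\end{remark}

\noindent{\bf Regret bound comparison.}
Theorem~\ref{t:lower} shows that the $\sqrt T$ guarantees of \citet{hihat23} and \citet{pineci26} do not extend to whole units. It also shows that the rate of \citet{lugosi17} does not extend to products that share capacity and carry over. \citet{agarwal10} prove a $T^{2/3}$ upper bound for integer dark pool allocations, but there is no carry-over in their model and their lower bound is of order $\sqrt T$. In our model, the standard approach of running OSMD on blocks of length $S'$, in the manner of \citet{arora12}, gives $O(V\sqrt{KTS'}+V^2LT/S')$. After tuning, this is $O(V^{4/3}(KL)^{1/3}T^{2/3})$. Theorem~\ref{t:upper} replaces the factor $V^{4/3}$ by a logarithm. We have not tried to reduce the exponent $245$, and the blocking bound is the better one for moderate horizons.

\section{Conclusions}

With whole units, shared capacity, carry-over and censored sales, the minimax regret of inventory control over long horizons is $(K/\mu)^{1/3}T^{2/3}$ up to logarithmic factors, for all $K\ge3$, $V\ge1$ and $\mu\le1/4$. A single contested slot forces this rate, and further slots do not raise it. The exact logarithmic factors, and the dependence on $V$ at short horizons, remain open.

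\appendix

\section{Analysis for One Contested Slot}

By averaging over its random bits, we may assume that the learner is deterministic. Write $\PP_i$ and $\E_i$ for the instance with $i^*=i$, and $\PP_0$ and $\E_0$ for the instance in which no candidate has an advantage. If the constant $C$ in Theorem~\ref{t:lower} is large enough, then
\[
T\ge8,\qquad\nu\le\tfrac12,\qquad\alpha\le2^{-8},\qquad\nu\alpha T\ge1 .
\]
We need two properties of the walk, for indices up to $T$. First, $W_e$ is a sum of at most $\lambda$ increments, so Chebyshev's inequality gives $\PP(|W_e|>1/8)\le64\lambda\sigma^2=2^{-10}$. Second, each integer lies in at most $\lambda$ of the intervals $(\pi(e),e]$. This is because their lengths are powers of two, and those of equal length are disjoint.

\begin{proof}[\bf Proof of Lemma~\ref{l:sales}]
A candidate $j\in O_t$ with $Z_{e,j}=0$ has no demand in this epoch. It therefore still occupies a slot in round $t$, and that slot makes no sale. If $A_t=\emptyset$, there is no such candidate, and at most $V-1$ units are sold.
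\end{proof}

For $t\ge2$, let $O_t^+=O_{t-1}\cup A_t$, and define the {\em charge}
\[
c_t=\ind\{A_t=\emptyset\}+\begin{cases}(|O_t^+|-1)_+&\text{if round $t-1$ is ordinary,}\\ \ind\{|O_t^+|\ge2\}&\text{if round $t-1$ is in a rush.}\end{cases}
\]
The charge is determined before the coin that decides whether round $t$ starts an epoch. Let $\Gamma=\sum_{t=2}^Tc_t$, and let $J_i$ be the number of ordinary rounds $t$ with $i\notin O_t$. The next lemma shows that charges are paid in regret.

\begin{lemma}\label{l:charge}
Under $\PP_i$, we have $R_T\ge\E_i[\Gamma/40+\alpha J_i]-2^{-10}\alpha T$.
\end{lemma}

\begin{proof}
Compare with the stock vector that has one unit of $i$ and $V-1$ units of the staple. Let $D_t$ be its sales minus those of the learner in round $t$, so that $R_T\ge\sum_t\E_iD_t$. By Lemma~\ref{l:sales},
\[
D_t\ge\sum_{j\in O_t}(1-Z_{e,j})-(1-Z_{e,i})+\ind\{A_t=\emptyset\}.
\]
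In a rush, the right side is $\ind\{A_t=\emptyset\}$.

Now condition on the epochs, their types and $W$, and let $t$ be ordinary. The event $j\in O_t$ is independent of $Z_{e,j}$, since this bit affects nothing before $j$ is first in stock in the epoch. So each bit may be replaced by its mean when taking expectations. Write $w$ for the mean of the bits with $j\ne i$, and $w+\alpha_e$ for the mean of $Z_{e,i}$. The right side becomes
\[
(1-w)(|O_t|-1)+\ind\{A_t=\emptyset\}+\alpha_e\ind\{i\notin O_t\}.
\]
Since $w\in[\frac14,\frac34]$ and $A_t\subseteq O_t$, the first two terms add up to at least $\frac14\bigl((|O_t|-1)_++\ind\{A_t=\emptyset\}\bigr)$. The last term is at least $\alpha\ind\{i\notin O_t\}-\alpha\ind\{|W_e|>1/8\}$.

Let $c_t'=\ind\{A_t=\emptyset\}+(|O_t^+|-1)_+\ind\{t-1\text{ is ordinary}\}$. With probability at least $1/2$, independently of $c'_t$, round $t$ continues the epoch, and then $O_t=O_t^+$. Hence
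\[
R_T\ge\frac18\sum_{t\ge2}\E_ic_t'+\alpha\,\E_iJ_i-2^{-10}\alpha T .
\]
It remains to show that $\E_ic_t\le5\,\E_ic_t'$. This follows from
\[
\PP_i\bigl(|O_t^+|\ge2,\ t-1\text{ is in a rush}\bigr)\le4\,\PP_i\bigl(|O_t^+|\ge2,\ t-1\text{ is ordinary}\bigr).
\]
To prove this inequality, condition on $W$, on the epoch boundaries, and on everything before the epoch $e$ that contains round $t-1$. If $e$ is a rush, the run up to the choice of $y_t$ is determined. Suppose this run has $|O_t^+|\ge2$, and let $j$ be a member of $O_t^+$ that is in stock earliest since the start of $e$. If instead $e$ is ordinary, then $Z_{e,j}=1$ with probability at least $1/4$. In that case the learner sees the same sales until a second candidate is in stock, so again $|O_t^+|\ge2$. The two types of epoch are equally likely, which gives the inequality.
\end{proof}

Conversely, a learner with a small total charge learns little about $i^*$. Let $f_e$ be the smallest candidate in stock in the first round of epoch $e$, with $f_e=0$ if there is none, and set $f_0=0$. Let $X_e=W_e+\alpha\ind\{f_e=i^*\}$, with $X_e=W_e$ under $\PP_0$.

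The {\em transcript} lists, in time order, the coins that start epochs, the type and the value $X_e$ of each epoch when it starts, and each bit when the learner first observes it. We stop the transcript in the first round $t$ with $c_2+\cdots+c_t>\alpha T$, before the coin of that round. Let $\mathrm{KL}_i$ be the relative entropy of the law of the stopped transcript under $\PP_0$ with respect to its law under $\PP_i$.

\begin{lemma}\label{l:kl}
$\frac1k\sum_{i=1}^k\mathrm{KL}_i\le\frac1{32}$.
\end{lemma}

\begin{proof}
We use the chain rule. Coins and types contribute nothing.

Given the past, $X_e$ is Gaussian with variance $\sigma^2$. Its mean is $X_{\pi(e)}$ under $\PP_0$, and is shifted by $\alpha(\ind\{f_e=i\}-\ind\{f_{\pi(e)}=i\})$ under $\PP_i$. Summed over $i$, it contributes at most $(\alpha^2/\sigma^2)\ind\{f_e\ne f_{\pi(e)}\}$.

An ordinary bit $Z_{e,j}$ has mean $\clip(\frac12+X_e)$ under $\PP_0$. Under $\PP_i$, the argument of $\clip$ is shifted by $\alpha(\ind\{j=i\}-\ind\{f_e=i\})$. So the bit contributes nothing if $j=f_e$. Otherwise it contributes at most $16\alpha^2/3$ for each of at most two values of $i$.

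Let $\Gamma'$ be the sum of $c_t$ over the rounds $t\ge2$ that start an epoch in the stopped transcript. The charges of all rounds whose coin is listed add up to at most $\alpha T$, and each is fixed before its coin. Hence $\E_0\Gamma'\le\nu\alpha T$.

Suppose $e\ge2$ and $f_e\ne f_{e-1}$. If $f_{e-1}\ne0$, the first round of epoch $e$ has charge at least $1$. If $f_{e-1}=0$ and $e\ge3$, the first round of epoch $e-1$ does. So the sequence $f_0,f_1,\ldots$ changes at most $2\Gamma'+1$ times. By the second property of the walk, at most $\lambda(2\Gamma'+1)$ epochs have $f_e\ne f_{\pi(e)}$.

In an ordinary epoch $e$ that ends in round $t$, at most $(|O_t|-1)_++\ind\{f_e=0\}$ bits with $j\ne f_e$ are observed. The first term is at most the charge at the start of epoch $e+1$. For $e\ge2$, the second is at most the charge at the start of epoch $e$. Allowing $k$ bits for the last listed epoch, there are at most $2\Gamma'+1+k$ such bits. Altogether,
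\[
\sum_i\mathrm{KL}_i\le\alpha^2\Bigl(\frac{\lambda}{\sigma^2}+11\Bigr)(2\nu\alpha T+1)+11k\alpha^2\le2^{18}\lambda^2\nu\alpha^3T+11k\alpha^2\le\frac k{64}+\frac k{64}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:lower}]
The event $\mathcal E_i=\{\Gamma>\alpha T\}\cup\{J_i\ge T/8\}$ is determined by the stopped transcript. By symmetry, with probability at least $1/2$ there are at least $T/2$ ordinary rounds. Suppose this happens and $\Gamma\le\alpha T$. Every round $t\ge2$ with $|O_t|\ge2$ has $c_t\ge1$. So for distinct candidates $i$ and $j$,
\[
J_i+J_j\ge T/2-\Gamma-1\ge T/4 .
\]
Thus, whenever at least $T/2$ rounds are ordinary, at most one of the events $\mathcal E_i$ fails. Since $k\ge2$, we get $\frac1k\sum_i\PP_0(\mathcal E_i)\ge\frac14$.

Lemma~\ref{l:kl}, with the inequalities of Pinsker and Jensen, now gives $\frac1k\sum_i\PP_i(\mathcal E_i)\ge\frac14-\frac18=\frac18$. On $\mathcal E_i$ we have $\Gamma/40+\alpha J_i\ge\alpha T/40$. By Lemma~\ref{l:charge}, the regret averaged over $i$ is at least $\alpha T(\frac1{320}-2^{-10})\ge\alpha T/500$. Substituting the value of $\alpha$ completes the proof.
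\end{proof}

\section{Analysis for Many Contested Slots}

Fix an $L$-regular demand sequence and a comparator $y^*\in\Y$. Extend the sequence past round $T$ with positive demands, so that the last batch can be completed.

We first record some consequences of $T\ge M^{245}$. We have $M\ge2.7$ and $KL\Lambda\le M^5$, so $\varepsilon\le M^{-80}$. It follows that $VL<B\le S^2$, that $VL<S$, and that $V^2L/\varepsilon\le S^2\le4V^2L/\varepsilon\le T$. Using $\varepsilon^3T=KL\Lambda$, we also get
\begin{equation}\label{e:params}
\beta K^2S^2\le4M^3\varepsilon,\qquad\gamma\le5120\,M^{18}\varepsilon\le1 .
\end{equation}

\begin{lemma}\label{l:steer}
Suppose the learner steers toward $N$ from round $t_0$ on, and $y_{t_0-1,i}-N_i\le\kappa$ for all $i$, where $\kappa$ is an integer. Then $\|y_t-N\|_1\le\|y_{t_0-1}-N\|_1$ for all $t\ge t_0$, and $y_t=N$ for all $t\ge t_0+\kappa L$. If $t_0=1$, then $y_t=N$ from the start.
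\end{lemma}

\begin{proof}
Steering gives $(y_t-N)_+\le(y_{t-1}-d_{t-1}-N)_+$. So the excess of each product never grows. While positive, it falls by at least one in any $L$ rounds. Both vectors sum to $V$, so $\|y_t-N\|_1$ is twice the total excess. The last claim holds because $x_1=0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:anchor}]
Let $P=\{i:\delta\le\phi_i\le1-\delta\}$.

{\em Case 1: some contested unit $(j,w)$ has $w\le m_j+\delta$.} Take $N=\round(m)$ and $F=\{N_j\ge w\}$. Then $\PP(F)\ge1-\delta$. If $\phi_i\ge2\delta$, then $\PP(F,I_i=1)\ge\phi_i-\delta\ge\phi_i/2$.

{\em Case 2: $\sum_{i\in P}\phi_i\ge3$.} Take any $j\in P$ and $w=n_j+1$. This unit is contested, because the two sums in the definition are at least $\phi_j$ and $1-\phi_j$. Let $\Phi=\sum_{i\in P\setminus\{j\}}\phi_i\ge2$, and define
\[
\phi'_j=1,\qquad\phi'_i=\phi_i\Bigl(1-\frac{1-\phi_j}\Phi\Bigr)\ \text{ for }i\in P\setminus\{j\},\qquad\phi'_i=\phi_i\ \text{ for }i\notin P .
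\]
Let $\phi''=(\phi-\delta\phi')/(1-\delta)$. Both vectors lie in $[0,1]^K$ and have the same sum as $\phi$, and $\phi'\ge\phi/2$. Let $F$ be an independent event of probability $\delta$. Draw $N=\round(n+\phi')$ on $F$, and $N=\round(n+\phi'')$ otherwise. This has the required properties.

It remains to show that $q$ is settled if neither case applies. First, $\sum_i\phi_i(1-\phi_i)\le3+K\delta\le4$. Next, if $n_i=0$ then $b_i=0$. If $n_i\ge1$, the unit $(i,n_i)$ is not contested, and $a_i\ge b_i$ forces $b_i<\delta$.

Finally, let $w_i=\lfloor m_i+\delta\rfloor$, and consider $\sum_{u>w_i}q(i,u)$ and $\sum_{u\le w_i}(1-q(i,u))$. Their difference is $m_i-w_i$. The smaller is below $\delta$, because either $w_i=0$ or $(i,w_i)$ is not contested. Their total is at least $\sum_ur(i,u)$. Hence $\sum_ur(i,u)\le|m_i-w_i|+2\delta$. Now $|m_i-w_i|$ is at most $\phi_i$ for $i\in P$, and at most $\delta$ otherwise. Summing over $i$ gives $\sum_{i,u}r(i,u)\le3+3K\delta\le6$.
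\end{proof}

The next lemma controls one update of the weights. Sums without an index run over all units, and $\|z\|_q=\sum r\,|z|$.

\begin{lemma}\label{l:step}
Let $q'$ be the minimizer that follows $q$ when $z$ is added to $\widehat G$, and suppose $\beta\|z\|_q\le1/(10V)$. Then $\|q'-q\|_1\le1$ and $\ip{z,q-q'}\le5\beta\|z\|_q^2$. If $q$ is settled, then also $\ip{z,q-q'}\le9\eta\sum r z^2$.
\end{lemma}

\begin{proof}
Both terms of $\Psi$ are convex, because $H$ is concave. Let $f$ be the objective that $q$ minimizes. For a direction $v$ whose entries sum to zero, let $[v]=(\sum v^2/r^2)^{1/2}$. The derivative of $f$ at $q$ in direction $v$ vanishes.

If $[v]\le1/2$, each point $\tilde q$ between $q$ and $q+v$ lies in $\Q$ and has $\tilde r:=\min(\tilde q,1-\tilde q)\le\frac32r$. The Hessian of the barrier term at $\tilde q$ is at least $\operatorname{diag}(1/(\beta\tilde r^2))$. Therefore
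\[
f(q+v)-f(q)\ge\frac{2}{9\beta}[v]^2,\qquad\text{while}\qquad|\ip{z,v}|\le\|z\|_q\,[v].
\]
When $[v]=1/2$, the first quantity exceeds the second, so $f+\ip{z,\cdot}$ is larger at $q+v$ than at $q$. By convexity, $v=q'-q$ has $[v]<1/2$. Since $f(q')-f(q)\le\ip{z,q-q'}$, the display gives $[v]\le5\beta\|z\|_q$. The first two claims follow, using $\|v\|_1\le[v]\sum r\le V[v]$.

Now let $q$ be settled. Between $q$ and $q'$ we have $\tau:=\sum\tilde r\le9$, and so
\[
H(\tilde q)\le\sum\tilde r\ln(e/\tilde r)\le\tau\ln(eKV/\tau)\le\Lambda .
\]
The Hessian of the first term of $\Psi$ is at least $\eta^{-1}e^{-H/\Lambda}(-\nabla^2H)\succeq\frac{2}{3e\eta}\operatorname{diag}(1/r)$. Hence
\[
\frac1{3e\eta}\sum\frac{v^2}r\le\ip{z,q-q'}\le\Bigl(\sum rz^2\Bigr)^{1/2}\Bigl(\sum\frac{v^2}r\Bigr)^{1/2},
\]
which gives the last claim.
\end{proof}

By \eqref{e:params}, the hypothesis of Lemma~\ref{l:step} holds as soon as
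\begin{equation}\label{e:size}
\|z\|_q\le19KV^2S^2/\delta^2 .
\end{equation}
We check this below for each kind of batch. From the definitions of $a_i$ and $b_i$, we also have the identity
\begin{equation}\label{e:identity}
\ip{z[s,s^+],\,q-\chi(y^*)}=\sum_is_i^++\ip{z[s,s^+],\,\chi(n)-\chi(y^*)}.
\end{equation}
Call $(i,u)$ a {\em lower} unit if $u\le n_i$, and an {\em upper} unit otherwise. The entries of $\chi(n)-\chi(y^*)$ lie in $\{0,1\}$ on lower units and in $\{-1,0\}$ on upper units.

Define the {\em overhead} of a batch by
\[
\omega=\sum_{t\in\text{batch}}\bigl(\ell_t(y_t)-\ell_t(y^*)\bigr)-\ip{z,q-\chi(y^*)}+\ip{z,q-q'} .
\]
In the next two lemmas, expectations are conditional on the history before the batch. Since the demand sequence is fixed, this history determines the marginal costs of all rounds in the batch.

\begin{lemma}\label{l:short}
In a short batch, \eqref{e:size} holds, $\|\E z\|_\infty\le B$, and
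\[
\E\,\omega\le36\eta KB^2+2\,\E\,\mathrm{lag},\qquad\text{where }\mathrm{lag}=\sum_{t\in\text{batch}}\|y_t-N\|_1 .
\]
\end{lemma}

\begin{proof}
We have $|z|\le B$ on lower units and $|z|\le B(b_i+I_i)/a_i$ on upper units. For product $i$, the entries of $r$ sum to at most $b_i\le\delta$ on the former and to at most $a_i$ on the latter. Hence $\|\E z\|_\infty\le B$, $\|z\|_q\le3KB$, and
\[
\E\sum rz^2\le B^2\sum_i\Bigl(b_i+\frac{b_i^2+2b_i\phi_i+\phi_i}{a_i}\Bigr)\le B^2\sum_i(3b_i+1)\le4KB^2 .
\]
Lemma~\ref{l:step} gives $\E\ip{z,q-q'}\le36\eta KB^2$.

Let $G$ be the sum of $g_t$ over the whole batch. Then $\widetilde G\le G$, and both are non-decreasing in $u$. On upper units,
\[
\E z(i,u)\le\frac{b_iG(i,n_i)+\phi_iG(i,n_i+1)}{a_i}\le G(i,u).
\]
On lower units, $z\ge\widetilde G$. Moreover, $G(i,u)-\widetilde G(i,u)$ is at most twice the number of rounds with $y_{t,i}<u$. Summed over the units with $u\le N_i$, these differences total at most $2\sum_t\sum_i(N_i-y_{t,i})_+=\mathrm{lag}$. By \eqref{e:identity},
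\[
\E\ip{z,q-\chi(y^*)}\ge\E\ip{G,\chi(N)-\chi(y^*)}-\E\,\mathrm{lag}.
\]
By \eqref{e:linear}, the regret of the batch is at most $\ip{G,\chi(N)-\chi(y^*)}+\mathrm{lag}$. Combining the three bounds proves the lemma.
\end{proof}

The following lemma contains the cancellation that removes the dependence on $V$.

\begin{lemma}\label{l:long}
In a long batch, \eqref{e:size} holds, $\|\E z\|_\infty\le2S^2$, and
\[
\E\,\omega\le2V^2L+120\,\beta K^2\delta S^4+12\,\gamma KV^2LS^{3/2}+\gamma^2S^2 .
\]
\end{lemma}

\begin{proof}
Let $G$ be the sum of $g_t$ over all but the first $VL$ rounds of the batch, and let
\[
\Delta=\max_{y\in\Y}\ip{G,q-\chi(y)}\le2VS^2 .
\]
Neither quantity depends on which kind of batch is drawn.

{\em Step 1: what $\Delta$ controls.} Let $\theta$ be the $V$-th smallest entry of $G$. Since $G(i,\cdot)$ is non-decreasing, some $\chi(y)$ selects $V$ smallest entries. The entries of $q-\chi(y)$ sum to zero, and so
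\[
\Delta=\sum\bigl(q\,(G-\theta)_++(1-q)(\theta-G)_+\bigr).
\]
By monotonicity again, every unit $(i,u)$ satisfies
\begin{equation}\label{e:gap}
(G(i,u)-\theta)_+\sum_{u'\ge u}q(i,u')\le\Delta,\qquad(\theta-G(i,u))_+\sum_{u'\le u}\bigl(1-q(i,u')\bigr)\le\Delta .
\end{equation}
Let $\rho_i=\sum_{u>n_i}r(i,u)\le a_i$ and $b_i'=\sum_{u\le n_i+1}(1-q(i,u))$. Since $\sum_{u>n_i+1}q(i,u)=b_i'-(1-\phi_i)$ and $1-q(i,n_i+1)\le b'_i$, we have $\rho_i\le2b_i'$. Apply \eqref{e:gap} to the anchor, to $(i,n_i)$, and to $(i,n_i+1)$. Recalling that $b_i\le a_i$, and that $b_i=0$ if $n_i=0$, we obtain
\begin{equation}\label{e:three}
|\xi-\theta|\le\Delta/\delta,\qquad b_i\,|G(i,n_i)-\theta|\le\Delta,\qquad\rho_i\,|G(i,n_i+1)-\theta|\le2\Delta .
\end{equation}

{\em Step 2: anchored batches.} Here $\E s_i=G(i,n_i)-\xi$ and $\E s_i^+=\phi_i(G(i,n_i+1)-\xi)$. Since $a_i=b_i+\phi_i$, the vector $\E z$ is obtained by subtracting $\xi$ from every entry of
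\[
\bar z=z\bigl[(G(i,n_i))_i,\ (\phi_iG(i,n_i+1))_i\bigr].
\]
In particular, $\|\E z\|_\infty\le2S^2$. We have $\bar z\ge G$ on lower units and $\bar z\le G$ on upper units. By \eqref{e:identity},
\[
\E\ip{z,q-\chi(y^*)}=\ip{\bar z,q-\chi(y^*)}\ge\E\ip{G,\chi(N)-\chi(y^*)} .
\]
By Lemma~\ref{l:steer}, the expected regret of the batch exceeds the right side by at most $2V^2L$.

Next, $\|z\|_q\le\sum_i\bigl(2b_i|s_i|+(\rho_i/a_i)|s_i^+|\bigr)$. By \eqref{e:three} and Lemma~\ref{l:anchor},
\[
2b_i|s_i|\le\frac2\delta\Bigl(\Delta+\frac{V\Delta}\delta\Bigr)\le\frac{4V\Delta}{\delta^2}.
\]
If $\phi_i\ge2\delta$, then $a_i\ge2\delta$, and
\[
\frac{\rho_i}{a_i}|s_i^+|\le\frac2\delta\Bigl(\frac{2\Delta}{2\delta}+\frac\Delta\delta\Bigr)=\frac{4\Delta}{\delta^2}.
\]
If $\phi_i<2\delta$, then $|s_i^+|\le3S^2$ and $\E(s_i^+)^2\le2S^4(\phi_i+\phi_i^2/\delta)\le12\delta S^4$. Thus
\[
\|z\|_q\le\frac{8KV\Delta}{\delta^2}+\sum_{i:\,\phi_i<2\delta}|s_i^+| .
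\]
With $\Delta\le2VS^2$, this gives \eqref{e:size}, and also $\E\|z\|_q^2\le256K^2V^3S^2\Delta/\delta^4+24K^2\delta S^4$. By Lemma~\ref{l:step} and the definition of $\gamma$,
\begin{equation}\label{e:anchored}
\E[\omega\mid\text{anchored}]\le\gamma\Delta+2V^2L+120\,\beta K^2\delta S^4 .
\end{equation}

{\em Step 3: chasing batches.} Let $G'$ be the sum of all block totals. Then $\E z=G'$, $\|G'\|_\infty\le S^2$, and $\|z\|_q\le KVS^2$. So \eqref{e:size} holds, and $\ip{z,q-q'}\le5\beta K^2V^2S^4\le\gamma S^2$.

Let $\hat y$ attain the maximum that defines $\Delta$. Since $\|G-G'\|_\infty\le VLS$,
\[
\ip{G',\chi(\hat y)-\chi(y^*)}\le\ip{G',q-\chi(y^*)}-\Delta+2V^2LS .
\]
The expected regret of the batch exceeds the left side by at most the sum of three terms. The rounds left out of the block totals cost at most $2V^2LS$. The randomly picked block costs at most $2VS$. Given that block, OSMD faces a fixed loss sequence, and by Lemma~\ref{l:steer} it receives the feedback it needs. Its regret against $\hat y$ is therefore at most $2S\cdot2\sqrt{2KV^2S}\le6V\sqrt K\,S^{3/2}$. Hence
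\begin{equation}\label{e:chasing}
\E[\omega\mid\text{chasing}]\le-\Delta+12KV^2LS^{3/2}+\gamma S^2 .
\end{equation}

Finally, average \eqref{e:anchored} and \eqref{e:chasing} with weights $1-\gamma$ and $\gamma$. The terms in $\Delta$ add up to $-\gamma^2\Delta\le0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:upper}]
Index by $\tau$ the batches that start by round $T$. Their total length is at most $T+S^2\le2T$. Let $q^\circ=(1-\frac1T)\chi(y^*)+\frac1{KT}\ind$, where $\ind$ is the all-ones vector. This point lies in $\Q$, and all entries of $q^\circ$ and $1-q^\circ$ are at least $1/(KT)$. Since $\Psi\ge0$, the be-the-leader inequality gives, on every run,
\[
\sum_\tau\ip{z_\tau,q_{\tau+1}-q^\circ}\le\Psi(q^\circ)\le\frac\Lambda\eta+\frac{2KV\ln(KT)}\beta=3\varepsilon T .
\]
We have $\|q^\circ-\chi(y^*)\|_1\le2V/T$. The bounds on $\|\E z\|_\infty$ then give $\E\sum_\tau\ip{z_\tau,q^\circ-\chi(y^*)}\le8V$.

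The regret of batch $\tau$ equals $\omega_\tau+\ip{z_\tau,q_{\tau+1}-\chi(y^*)}$. Removing the rounds after $T$ changes the total by at most $2VS^2$. Therefore
\[
\E\sum_{t=1}^T\bigl(\ell_t(y_t)-\ell_t(y^*)\bigr)\le\E\sum_\tau\omega_\tau+3\varepsilon T+8V+2VS^2 .
\]
The last two terms are $O(\varepsilon T)$, since $\varepsilon T\ge L/\varepsilon^2$ and $V^3\varepsilon\le1$.

We next bound the lags. The first batch has none. A short batch that follows a long one has lag at most $2V^2L$, which we assign to the long batch.

Now consider a short batch that follows another short batch, whose target was $N^-$ with mean $m^-$. Since $B>VL$, the earlier batch ended with stock $N^-$. Lemma~\ref{l:step} gives $\|m-m^-\|_1\le1$, and so $N_i^--N_i\le2$ for all $i$. By Lemma~\ref{l:steer},
\[
\mathrm{lag}\le2L\,\|N-N^-\|_1\le2L\,\bigl(\|N-m\|_1+1+\|N^--m^-\|_1\bigr).
\]
In a short batch, $\E\|N-m\|_1=2\sum_i\phi_i(1-\phi_i)\le8$, and each such term appears at most twice. So these lags cost at most $34L$ per short batch in expectation.

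It remains to divide the cost of each batch by its length. By Lemma~\ref{l:short}, the cost per round of a short batch is at most
\[
36\eta KB+\frac{68L}B\le\frac{72KL\Lambda}{\varepsilon^2T}+68\varepsilon=140\varepsilon .
\]
By Lemma~\ref{l:long}, the cost per round of a long batch, including the assigned lag, is at most
\[
\frac{6V^2L}{S^2}+120\,\beta K^2\delta S^2+\frac{12\,\gamma KV^2L}{\sqrt S}+\gamma^2
\le6\varepsilon+480\varepsilon+O\bigl(M^{20}\varepsilon^{5/4}\bigr)+O\bigl(M^{36}\varepsilon^2\bigr)=O(\varepsilon).
\]
Here we used \eqref{e:params}, $S\ge\varepsilon^{-1/2}$, and $\varepsilon\le M^{-80}$. Whether a batch is played, and its length, are determined before it starts. Summing the conditional bounds therefore gives $\E\sum_\tau\omega_\tau=O(\varepsilon T)$. Since $\varepsilon T=(KL\Lambda)^{1/3}T^{2/3}$, the first claim follows.

For the second claim, take $L=\lceil2\ln(KT)/\mu\rceil$. Condition on the demand sequence, which is independent of the learner's random bits, and let $y^*$ be the best comparator for it. Sequences that are not $L$-regular have probability at most $1/T$, and contribute at most $2V$. If $T<M^{245}$, any feasible policy has regret at most $2VM^{245}$.
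\end{proof}

\section{Further Related Work}\label{a:related}

Keeping a target apart from the actual stock, and paying for the distance between them, is the approach of \citet{huh09} for one product and of \citet{pineci26} for convex sets. \citet{ichikawa25} relate this distance to a switching cost, under a bound on sell-out times that is similar to $L$-regularity. Randomized rounding, with an importance weight on the extra unit, is used by \citet{agarwal10}. Our estimate divides by the total weight $a_i$ of the upper units instead of the rounding probability, and needs no forced exploration in short batches.

The use of a log-barrier to obtain data-dependent bandit bounds follows \citet{wei18}, and adding one to an entropic regularizer follows \citet{bubeck18}. Subtracting the loss of a reference arm to reduce variance appears in \citet{cesa18}, where that loss is given to the learner. Our anchor has to be held in stock.

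\citet{shi22} show that feedback from a second arm lowers the regret of bandits with switching costs to order $\sqrt T$. Theorem~\ref{t:lower} shows that a second slot does not have this effect, because it has another profitable use. \citet{dong24} study combinatorial bandits with explicit switching costs. The upper and lower bounds that they state grow polynomially with the number of selected arms. We use neither, and we make no formal claim about their protocol, but we note that the leading term of Theorem~\ref{t:upper} shows no such growth.

\end{document}
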